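# An Exact Optimality Threshold for Deterministic Distributed Linearly Separable Computation with Long Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic distributed linearly separable computation (DLSC) over a finite field. A master must recover any $K_c$ linear combinations of $K$ messages from any $N-S$ of $N$ workers. Each worker holds $M=\frac KN d$ data fragments, assigned before the demand is known, where $N\mid K$ and $S<d<N$. Repeated gradient coding, and the nested cyclic codes of Mathew and Krishnan, use $K_c/(d-S)$ message lengths of communication per worker. Allowing arbitrary assignments and sufficiently long messages, we prove that this rate is optimal if and only if $K>(K_c-1)\binom Nd$. For $K\le\binom Nd^{1-\epsilon}$ and $d\ge S+2$, we save a number of replicas per fragment that grows without bound with $\min\{K_c,d,N-d\}$. For $K\le\binom N{S+2}^{1/(12000K_c)}$, the load $\frac KN(S+2)$ suffices at unit rate, in place of $\frac KN(S+K_c)$. The schemes use Reed–Solomon codes whose evaluation points are commuting operators. Their messages are very long, and we show that linear schemes cannot obtain these gains with short ones.

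## I. Introduction

A distributed computation can be protected against slow workers, or *stragglers*, by replicating the data and coding the responses. Gradient coding [2] does this for a single sum. If each data fragment is stored at $d$ workers and $S$ workers may straggle, each worker needs to send a $1/(d-S)$ fraction of a message [3], [4].

DLSC, introduced in [5], asks for $K_c$ linear combinations. Running $K_c$ gradient codes gives the per-worker rate $K_c/(d-S)$, and the basic question is when joint coding does better. For random demands and $d=S+1$, the work [5] showed that it cannot when $K_c\le\lceil K/\binom N{S+1}\rceil$. Apart from special cases, it left the range just above this value open for general assignments. The cyclic assignment is studied further in [6], [7], and prescribed assignments without stragglers in [8]. Worst-case demands, without stragglers or subpacketization, are treated in [9].

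Mathew and Krishnan [1] require one assignment to serve *every* demand. Their nested cyclic codes achieve rate $1/m$ at load $\frac KN(S+mK_c)$. For $m=1$, this is also the load of Short-Dot [10]. They prove the load optimal for cyclic assignments when
$$K>(K_c-1)\binom{N}{S+mK_c-1}.\tag{1}$$
Condition (1) comes from the pigeonhole principle and is typically exponential in $N$. It looks like an artifact of the proof, since on a cyclic assignment $K\ge NK_c$ is already enough. We show that, over all assignments and message lengths, the pigeonhole count is the true threshold.

### Our Contributions

The first three results use non-cyclic assignments and sufficiently long messages.

- We prove that the rate $K_c/(d-S)$ is optimal, among all linear and nonlinear schemes, exactly when $K>(K_c-1)\binom Nd$. In a window below this threshold, we determine the optimal rate up to $o(1)$ replicas (Theorem 3).
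- We show that load $\frac KN(S+m+1)$ supports rate $1/m$ whenever $K\le\binom N{S+m+1}^{1/(12000m^4K_c)}$. This is within one replica of the load needed for a single sum (Theorem 4).
- We save $\Omega_\epsilon(\log w)$ replicas when $K\le\binom Nd^{1-\epsilon}$, $d\ge S+2$, and $w=\min\{K_c,d,N-d\}$ is large (Theorem 5). For large $w$, the exponent in (1) is therefore sharp even for saving any fixed number of whole replicas.
- We prove that a linear scheme with message length $L$ cannot beat $K_c/(d-S)$ once $K>(N+1)^3K_c^2L^2$ (Theorem 6).

These are capacity results: our message lengths are at least doubly exponential in $N$.

The constructions combine several earlier ideas. The parity checks come from coded caching [11], [12], [17]. Indexing many instances by all truth tables comes from amortized branching programs [13] and conditional disclosure of secrets [14], [15]. Commuting matrices serve as Reed–Solomon (RS) evaluation points in the regenerating codes of [16], and recursive protection of parities appears in [18].

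### A. Notation

We write $[a:b]=\{a,\ldots,b\}$, and logarithms are to base 2. For a finite set $\Omega$ and $x\in(\mathbb F^n)^\Omega$, the entry of $x$ at $\tau\in\Omega$ is $x[\tau]\in\mathbb F^n$. Throughout, $C\triangleq\binom Nd$.

### B. System Model and Problem Formulation

Let $\mathbb F$ be a finite field, $K=\mu N$, $1\le K_c\le K$, and $0\le S<d<N$. Fragment $k\in[0:K-1]$ yields a message $P_k\in\mathbb F^L$ and is stored at a set of workers $\Gamma_k\subseteq[0:N-1]$. Each worker stores at most $M=\mu d$ fragments. Unused fragments can be added to make the load exactly $M$.

After the assignment is fixed, a demand $\mathbf A\in\mathbb F^{K_c\times K}$ is announced. Each worker sends at most $RL$ symbols, which may be any function of $\mathbf A$ and its messages. From any $N-S$ responses, the master must recover $\mathbf A[P_0\ \cdots\ P_{K-1}]^T$ without error. Restricting to full-rank demands gives the same problem.

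Let $R^*$ be the infimum of $R$ over all assignments and lengths $L$ for which every demand can be served. We measure the improvement over repeated gradient coding by
$$\Delta\triangleq\frac{K_c}{R^*}-(d-S).$$
Thus $\Delta$ is the number of *replicas saved*: gradient coding would need $d+\Delta$ copies of each fragment to reach the rate $R^*$.

A scheme over an extension of $\mathbb F$ is a scheme over $\mathbb F$ with longer messages and the same rate. In the constructions we therefore assume $|\mathbb F|>\max\{K,2N\}$. We fix nonzero $\lambda_0,\ldots,\lambda_{N-1}\in\mathbb F$ with distinct squares.

## II. Proposed Operator-Valued DLSC Framework

We first reduce the problem to the case without stragglers, and then to the design of one subspace. We build that subspace from RS codes with operator evaluation points. Two choices of assignment then give Theorems 3 and 4.

### A. General Construction Based on Operator Evaluation Points

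Fix a family of at most $K$ sets $\Gamma_k$, each of size $d$. A *block demand* consists of matrices $\mathbf A_k\in\mathbb F^{n\times\rho}$, and its *ratio* is $\nu=n/\rho$. In each message coordinate, the workers in $\Gamma_k$ know a vector $\mathbf p_k\in\mathbb F^\rho$, and the master wants $\sum_k\mathbf A_k\mathbf p_k$. The *cost* of a scheme is the number of symbols sent per worker and per coordinate.

The family has *gain $g>0$ above ratio $\nu_0>0$* if every block demand with $\nu\ge\nu_0$ has a linear scheme of cost at most $n/(d+g)$ when no worker straggles.

#### 1) Tolerating stragglers

**Lemma 1.** *Let $a=d-S$. Every block demand has a linear scheme of cost $n/a$ that tolerates $S$ stragglers. If the family has gain $g$ above ratio $\nu_0$, it has such a scheme of cost at most $\rho\psi(\nu)$, where*
$$\psi(\nu)=\frac{\max\{\nu-\nu_0,0\}}{a+g}+\frac{\min\{\nu,\nu_0\}}{a}.$$

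*Proof.* The first claim is gradient coding [3], [4]. Take $a$ coordinates. For each $k$, choose a polynomial $u_k$ of degree less than $N-S$, with coefficients in $\mathbb F^n$, that vanishes at $\lambda_i$ for all $i\notin\Gamma_k$. Its top $a$ coefficients can be prescribed, and we set them to the $a$ values of $\mathbf A_k\mathbf p_k$. Worker $i$ sends $\sum_ku_k(\lambda_i)$, and the master interpolates.

For the second claim, let $\theta=S/(d+g)<1$. We use induction on the least $j$ with $\theta^j\nu\le\nu_0$. The case $j=0$ is the first claim.

If $j>0$, take a straggler-free scheme on $L$ coordinates, with responses $Y_i\in\mathbb F^c$ and $c\le nL/(d+g)$. Consider the parities
$$\sum_{i}\lambda_i^{\,l}\,Y_i,\qquad l\in[0:S-1].$$
They are linear in the messages, so they form a block demand with parameters $(Sc,\rho L)$. Its ratio is at most $\theta\nu$. By induction, further responses deliver these parities despite $S$ stragglers. The master then solves a Vandermonde system for the missing $Y_i$.

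The total cost is at most $\rho\,[\nu/(d+g)+\psi(\theta\nu)]$. The slope of $\psi$ is at least $1/(a+g)$, so
$$\psi(\nu)-\psi(\theta\nu)\ge\frac{(1-\theta)\nu}{a+g}=\frac{\nu}{d+g}.\qquad\blacksquare$$

If $\eta\triangleq\nu_0/\nu\le1$, rearranging gives
$$\frac{n}{\rho\psi(\nu)}-a=\frac{ag(1-\eta)}{a+\eta g}\ge\frac{g(1-\eta)}{1+\eta g}.\tag{2}$$

#### 2) A subspace criterion

Let $\mathcal X=(\mathbb F^n)^L$, and let $F_k:\mathcal X\to(\mathbb F^\rho)^L$ apply $\mathbf A_k^T$ to every entry.

**Lemma 2.** *Suppose $\dim\mathcal X=\Lambda\kappa$. Let $E_i:\mathcal X\to\mathbb F^\kappa$ be linear maps such that each $\mathcal U_k\triangleq\bigcap_{i\in\Gamma_k}\ker E_i$ has dimension $(\Lambda-d)\kappa$. Suppose a subspace $\mathcal C\subseteq\mathcal X$ satisfies, for every $k$,*
$$F_k(\mathcal C\cap\mathcal U_k)=0,\qquad\dim(\mathcal C\cap\mathcal U_k)\ge y\kappa.\tag{3}$$
*Then there is a straggler-free linear scheme of cost at most $n/(d+g)$, where $g=dy/(\Lambda-y)$.*

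*Proof.* The image of each $\mathcal U_k$ in $\mathcal X/\mathcal C$ has dimension at most $\ell=\lfloor(\Lambda-d-y)\kappa\rfloor$. While the quotient has dimension above $\ell$, these images are fewer than $|\mathbb F|$ proper subspaces, so some vector lies outside all of them. Factoring out that vector is injective on each image. Repeating this gives a map $H:\mathcal X\to\mathbb F^\ell$ with $\mathcal U_k\cap\ker H=\mathcal U_k\cap\mathcal C$ for every $k$.

On $\mathcal X^d$, define
$$Z_i(x_0,\ldots,x_{d-1})=\Big(E_ix_0,\ldots,E_ix_{d-1},\ \sum_j\lambda_i^jHx_j\Big).$$
Suppose this vanishes for all $i\in\Gamma_k$. Then every $x_j$ lies in $\mathcal U_k$. Since $|\Gamma_k|=d$, every $Hx_j$ is zero as well. By (3), $F_kx_j=0$ for all $j$.

Hence $\mathbf I_{dL}\otimes\mathbf A_k^T=\sum_{i\in\Gamma_k}\mathbf\Phi_{i,k}^TZ_i$ for some matrices $\mathbf\Phi_{i,k}$. Transposing,
$$\mathbf I_{dL}\otimes\mathbf A_k=\sum_{i\in\Gamma_k}Z_i^T\mathbf\Phi_{i,k}.$$
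Stack $dL$ coordinates of $\mathbf p_k$ into $P_k$. Worker $i$ sends $Y_i=\sum_{k:\,i\in\Gamma_k}\mathbf\Phi_{i,k}P_k$, and the master outputs $\sum_iZ_i^TY_i$. Each response has at most $(\Lambda-y)\kappa$ symbols. The cost is therefore at most $n(1-y/\Lambda)/d=n/(d+g)$. $\blacksquare$

#### 3) Operator evaluation points

For an integer $u\ge1$, let $G$ be the set of pairs $(I,b)$ with $I\subseteq[0:N-1]$ and $b\in[1:u]$. Let $\sigma_i$ toggle the membership of $i$ in $I$. These maps are commuting involutions, and $\sigma_I\triangleq\prod_{i\in I}\sigma_i$ sends $(\emptyset,b)$ to $(I,b)$.

Let $\Omega$ be a family of subsets of $G$, or of functions on $G$, that is closed under every $\sigma_i$. Put $\mathcal V=(\mathbb F^n)^\Omega$ and $\kappa=n|\Omega|$. Define operators on $\mathcal V$ by
$$(\alpha_ix)[\tau]=\lambda_i\,x[\sigma_i\tau].$$
For a polynomial $X(z)=\sum_jz^jx_j$ with coefficients in $\mathcal V$, let $X(\alpha_i)=\sum_j\alpha_i^jx_j$.

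**Lemma 3.** *We have $X(\alpha_i)=0$ for all $i\in I$ if and only if $X=\prod_{i\in I}(z-\alpha_i)\,Q$ for some polynomial $Q$ over $\mathcal V$.*

*Proof.* The $\alpha_i$ commute. For $i\ne j$, the operator $\alpha_i-\alpha_j$ is invertible, because $(\alpha_i-\alpha_j)(\alpha_i+\alpha_j)=\lambda_i^2-\lambda_j^2\neq0$. Division gives $X=(z-\alpha_i)Q+X(\alpha_i)$. If the remainder is zero, then $X(\alpha_j)=(\alpha_j-\alpha_i)Q(\alpha_j)$. The claim follows by induction on $|I|$. $\blacksquare$

Suppose that such an $X$ has degree at most $h$, and let $x$ be its coefficient of $z^h$. If $|I|>h$, then $X=0$. If $|I|=h$, then
$$X=\prod_{i\in I}(z-\alpha_i)\,x,\qquad X(0)[\tau]=\Big(\prod_{i\in I}(-\lambda_i)\Big)\,x[\sigma_I\tau].\tag{4}$$
By (4), one fixed zero pattern on the constant term becomes a different zero pattern on $x$ for each set $I$. This lets one code treat exponentially many fragments individually. The $\alpha_i$ only permute and scale entries, so $\mathbf A_k^T$ annihilates all entries of $X$ as soon as it annihilates all entries of $x$.

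Now partition the workers into blocks $\mathcal B_1,\ldots,\mathcal B_t$, and put $I_{k,b}=\Gamma_k\cap\mathcal B_b$. Given integers $D_b\ge\max_k|I_{k,b}|$, set
$$\mathcal X=\{(X_1,\ldots,X_t):\deg X_b<D_b\},\qquad E_i(X)=X_b(\alpha_i)\ \text{ for }i\in\mathcal B_b.\tag{5}$$
By Lemma 3, $\dim\mathcal U_k=(\Lambda-d)\kappa$ with $\Lambda=\sum_bD_b$, as Lemma 2 requires.

#### 4) The subcode

Suppose there are integers $h_b\ge0$ with the following two properties.

- **(A1)** $|I_{k,b}|\in\{h_b,h_b+1\}$ for all $k$ and $b$. We call $k$ *tight* at $b$ if $|I_{k,b}|=h_b$.
- **(A2)** For each $b$, the sets $I_{k,b}$ of the tight indices $k$ are distinct.

Every $k$ is then tight at exactly $J\triangleq\sum_b(h_b+1)-d$ blocks. Take $D_b=h_b+1$, so that $\Lambda=d+J$.

Fix a rational $p\in(0,1)$, and choose $u$ so that $s=p|G|$ is an integer. Let $\Omega$ consist of the $s$-subsets of $G$. Write $\gamma_{k,b}=(I_{k,b},1)$, and let $x_b$ be the coefficient of $z^{h_b}$ in $X_b$. Define $\mathcal C$ by imposing, for every $b$,
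$$X_b(0)[\tau]=0\quad\text{whenever }(\emptyset,1)\in\tau,\tag{6}$$
$$\sum_{k\text{ tight at }b,\ \gamma_{k,b}\in U}\mathbf A_k^T\,x_b[U\setminus\{\gamma_{k,b}\}]=0\quad\text{for all }U\subseteq G\text{ with }|U|=s+1.\tag{7}$$
The sums in (7) are the coded caching transmissions of [11], [12].

We verify (3). Let $X\in\mathcal C\cap\mathcal U_k$. If $k$ is not tight at $b$, then $X_b=0$. If $k$ is tight at $b$, then by (4), condition (6) is equivalent to
$$x_b[\tau]=0\quad\text{whenever }\gamma_{k,b}\in\tau.\tag{8}$$
For $\tau$ not containing $\gamma_{k,b}$, apply (7) with $U=\tau\cup\{\gamma_{k,b}\}$. By (A2), every term with $k'\ne k$ is evaluated at a set containing $\gamma_{k,b}$, so it vanishes by (8). What remains is $\mathbf A_k^Tx_b[\tau]=0$. Hence $F_kX=0$.

For the dimension, consider a block where $k$ is tight. Condition (8) leaves $(1-p)\kappa$ dimensions for $x_b$. Condition (7) removes at most
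$$\rho\binom{|G|}{s+1}\le\rho|\Omega|\,\frac{1-p}{p}=\frac{(1-p)\kappa}{p\nu}$$
of them. If $\nu\ge p^{-2}$, at least $(1-p)^2\kappa$ dimensions remain. The blocks are constrained separately, so Lemma 2 yields the following result.

**Theorem 1.** *Let a family of $d$-sets satisfy (A1) and (A2) with $J\ge1$, and let $p\in(0,1)$ be rational. Then the family has gain*
$$g=\frac{dy}{d+J-y},\qquad y=J(1-p)^2,$$
*above ratio $p^{-2}$.*

We compare this with the pigeonhole converse of [1], [5], extended to arbitrary assignments and to larger sets of workers.

**Theorem 2.** *For every $u\in[d:N]$,*
$$R^*\ge\frac{1}{u-S}\,\min\Big\{K_c,\ \Big\lceil \frac KC\binom ud\Big\rceil\Big\}.$$

Appendix A contains the proof.

### B. The Exact Threshold

Let $\rho=\lceil K/C\rceil$, and suppose $\rho<K_c$. Assign $\lfloor K/C\rfloor$ fragments to every $d$-set of workers. Assign the remaining fragments to distinct $d$-sets so that the worker loads differ by at most one (Lemma 4 in Appendix B). The average load is the integer $\mu d$, so every load equals $M$.

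Stack the fragments that share a set, padding with zeros. This gives a block demand of ratio $\nu=K_c/\rho>1$ on distinct $d$-sets. Conditions (A1) and (A2) hold with a single block, $h_1=d$, and $J=1$. The gain in Theorem 1 satisfies $0<g\le1$ and
$$1-g=\frac{(d+1)(1-y)}{d+1-y}\le2(1-y)\le4p.$$
Take any rational $p\in(\nu^{-1/2},1)$, so that $\eta=1/(p^2\nu)<1$. Then (2) gives $\Delta>0$, and also
$$\Delta\ge g\,\frac{1-\eta}{1+\eta}\ge1-4p-2\eta.$$
Let $p\to\nu^{-1/3}$. Together with Theorem 2 at $u=d$ and $u=d+1$, this proves our main result. Part (b) is trivial when $\rho\ge K_c$.

**Theorem 3.** *Let $N\mid K$, $K_c\le K$, and $S<d<N$. Over arbitrary assignments and message lengths:*

*(a) $R^*=\dfrac{K_c}{d-S}$ if and only if $K>(K_c-1)\dbinom Nd$.*

*(b) $\Delta\ge1-6\big(\lceil K/C\rceil/K_c\big)^{1/3}$.*

*(c) $\Delta\le1$ if $K>(K_c-1)C/(d+1)$.*

At $d=S+mK_c-1$, the condition in (a) is exactly (1). In the window where $K>(K_c-1)C/(d+1)$ and $\lceil K/C\rceil=o(K_c)$, parts (b) and (c) give
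$$R^*=\frac{K_c}{d-S+1-o(1)}.$$

To illustrate, take the parameters $N=12$, $S=5$, $K_c=3$, $d=8$ used in [1]. Here $C=495$. Responses of one message length are optimal for $K=996,1008,\ldots$. They are suboptimal for each of $K=12,24,\ldots,984$.

**Remark 1.** For $d=S+1$, the total download $(N-S)K_c$ was shown in [5] to be optimal when $K_c\le\lceil K/C\rceil$. By Theorem 3, that range cannot be enlarged. The download can be almost halved once $K_c$ is much larger than $\lceil K/C\rceil$.

### C. Near-Minimum Computation Load

When $K$ is smaller, a small block of workers already distinguishes all fragments, and the gains of many blocks add up. Let
$$T=\frac{\log C}{\log K}.$$
For $T\ge40$, Appendix B gives an assignment of load $\mu d$ that satisfies (A1) and (A2) with $T/40\le J\le d$. Theorem 1 then gives $g\ge y/2\ge(1-p)^2T/80$. Lemma 1 with $\rho=1$ yields (9) below for rational $p$, and hence for all $p$ by continuity. For $T<40$, the right side of (9) exceeds $K_c$, so the bound is trivial.

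**Theorem 4.** *For every $p\in(0,1)$,*
$$R^*\le\frac{1}{p^2(d-S)}+\frac{80\,K_c\log K}{(1-p)^2\log\binom Nd}.\tag{9}$$
*In particular, let $m\ge1$ be an integer with $S+m+1<N$, and suppose*
$$K\le\binom{N}{S+m+1}^{1/(12000\,m^4K_c)}.$$
*Then load $\frac KN(S+m+1)$ supports every demand at rate $1/m$, for suitably long messages. No load below $\frac KN(S+m)$ does.*

To obtain the second statement, take $d=S+m+1$ and $p=5m/(5m+1)$. The first term of (9) is at most $\frac1m-\frac1{2m(m+1)}$. The second is at most $0.24/m^2<\frac1{2m(m+1)}$. Conversely, by the argument in Appendix A, rate $1/m$ requires every fragment to be stored at $S+m$ or more workers.

**Remark 2.** Suppose $d$ and $N-d$ are both proportional to $N$. For fixed $m$ and $K_c$, Theorem 4 then allows exponentially many fragments. Theorem 2 also gives $R^*\ge\max\{1/(d-S),\,K_c/(N-S)\}$. In this regime, (9) with $p=1/2$ is therefore within a factor $O(\log K)$ of optimal for all $K$ and $K_c$.

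## III. Load-Efficient Construction Near the Threshold

Theorem 3 saves less than one replica, while Theorem 4 needs $K$ to be a small power of $C$. We now save arbitrarily many replicas at $K\le C^{1-\epsilon}$. A single block can no longer distinguish the fragments, so we couple the blocks through an outer RS code.

Let $d\ge S+2$ and $w=\min\{K_c,d,N-d\}$. Set
$$r=\lceil8/\epsilon\rceil,\qquad t=\Big\lfloor\frac{\log w}{4\log r}\Big\rfloor,\qquad v=\lfloor\epsilon t/2\rfloor.$$
Assume that $w$ is large in terms of $\epsilon$. Appendix B gives an assignment of load at most $\mu d$, with $|\Gamma_k|=d'\triangleq d-1$, together with $t$ blocks and integers $h_b$ that satisfy the following.

- **(B1)** $h_b\le|I_{k,b}|\le h_b+2t$, and each $k$ has $|I_{k,b}|=h_b$ for all but at most two values of $b$.
- **(B2)** For $k\ne k'$, we have $I_{k,b}\ne I_{k',b}$ for at least $v$ values of $b$.

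We apply Section II-A with $d'$ in place of $d$. In (5), take $D_b=h_b+2t$, so that $\Lambda\le d'+2t^2\le2d'$. Take $u=t$, and let $\Omega$ be the set of all functions $G\to\mathbb Z_r$. Put $\gamma_{k,b}=(I_{k,b},b)$. For $\mathbf j\in\mathbb Z_r^t$, let $\mathbf j_k\in\Omega$ take the value $j_b$ at $\gamma_{k,b}$ for each $b$, and the value zero elsewhere.

Let $\mathcal C$ consist of the tuples with $\deg X_b\le h_b$ that meet three conditions. As before, $x_b$ is the coefficient of $z^{h_b}$ in $X_b$.

1. $X_b(0)[\tau]=0$ whenever $\tau(\emptyset,b)=0$.
2. For each $\tau$, the word $(x_1[\tau],\ldots,x_t[\tau])$ lies in a fixed $[t,v]$ RS code with symbols in $\mathbb F^n$.
3. For all $b\in[1:v]$, $\tau\in\Omega$, and $\mathbf j\in\mathbb Z_r^t$,
$$\sum_{k:\ \tau(\gamma_{k,1})=\cdots=\tau(\gamma_{k,t})=0}\mathbf A_k^T\,x_b[\tau+\mathbf j_k]=0.\tag{10}$$

We again verify (3). Let $X\in\mathcal C\cap\mathcal U_k$. If $|I_{k,b}|>h_b$, then $X_b=0$. Otherwise, (4) applies. In both cases,
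$$x_b[\tau]=0\quad\text{whenever }\tau(\gamma_{k,b})=0.\tag{11}$$

Given $\tau'\in\Omega$, put $j_b=\tau'(\gamma_{k,b})$ and $\tau=\tau'-\mathbf j_k$. The index $k$ then occurs in (10). Consider another index $k'$ in that sum. By (B2), the function $\tau+\mathbf j_{k'}$ vanishes at $\gamma_{k,b}$ for at least $v$ values of $b$. By (11), the RS codeword at $\tau+\mathbf j_{k'}$ has at least $v$ zero symbols, so it is zero.

Thus (10) reduces to $\mathbf A_k^Tx_b[\tau']=0$ for $b\le v$. The other symbols of the codeword are linear combinations of these $v$, so the same holds for every $b$. Hence $F_kX=0$.

For the dimension, condition 2 leaves $v\kappa$ dimensions for $(x_1,\ldots,x_t)$. The blocks with $|I_{k,b}|>h_b$ remove at most $2\kappa$, and (11) removes at most $t\kappa/r$ more. Condition 3 removes at most $vr^t\kappa/\nu$, which is at most $\kappa$ when $\nu\ge\nu_0\triangleq vr^t$. So (3) holds with
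$$y=v-3-t/r\ge\epsilon t/4.$$

By Lemma 2, the family has gain $g=\epsilon t/8$ above ratio $\nu_0$, and $\nu_0\le\sqrt w$. Apply (2) with $\rho=1$, $a=d-1-S$, and $\eta\le w^{-1/2}$. For large $w$ it gives $\Delta\ge g/2-1$. We have proved the following theorem.

**Theorem 5.** *For every $\epsilon\in(0,1)$, there are constants $c_\epsilon>0$ and $w_\epsilon$ with the following property. If $d\ge S+2$, $w=\min\{K_c,d,N-d\}\ge w_\epsilon$, and $K\le\binom Nd^{1-\epsilon}$, then*
$$\Delta\ge c_\epsilon\log w.$$

**Corollary 1.** *Fix integers $m,j\ge1$, and put $d=S+mK_c-j$. Let $K_{\max}$ be the largest multiple $K$ of $N$ for which load $\frac KNd$ supports every demand at rate $1/m$, for some assignment and message length. As $\min\{K_c,N-d\}\to\infty$,*
$$K_{\max}=\binom Nd^{1+o(1)}.$$

*Proof.* Rate $1/m$ requires $\Delta\ge j$, so Theorem 3(a) gives $K_{\max}\le(K_c-1)C$. The rate is achievable when $\Delta>j$. By Theorem 5, this eventually holds at the largest multiple of $N$ not exceeding $C^{1-\epsilon}$. Finally, $K_c\le N+j$, and $\log N=o(\log C)$ by (12) in Appendix B. $\blacksquare$

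With short messages, linear schemes reach the optimality threshold at a polynomial value of $K$.

**Theorem 6.** *Suppose some assignment of load $\frac KNd$ serves every demand by an $\mathbb F$-linear scheme with message length $L$ and rate less than $K_c/(d-S)$. Then*
$$K\le(N+1)^3K_c^2L^2.$$

Appendix C contains the proof. When $K$ is exponential in $N$ and $K_c\le N$, any linear scheme with a positive saving therefore needs exponentially long messages.

## IV. Conclusion

We determined exactly when the rate $K_c/(d-S)$ is optimal for deterministic DLSC with arbitrary assignments and long messages. The threshold is the pigeonhole count $(K_c-1)\binom Nd$. In the ranges covered by Theorems 3–5, the saving grows from one replica to an unbounded number, and then to all but one of the replicas beyond those needed for a single sum.

Two questions remain open. Far below the threshold, we do not know whether the factor $\log K$ in (9) is necessary. There is also a large gap between our message lengths and the lower bound of Theorem 6.

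### AI Statement

The results and text of this paper were produced by an AI model, Claude (Anthropic). The proofs have not been machine-checked or independently refereed.

## References

[1] A. Mathew and M. N. Krishnan, "Deterministic distributed linearly separable computation via nested cyclic codes," arXiv:2610.18184, 2026.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[5] K. Wan, H. Sun, M. Ji, and G. Caire, "Distributed linearly separable computation," *IEEE Trans. Inf. Theory*, 2022.

[6] K. Wan, H. Sun, M. Ji, and G. Caire, "On the tradeoff between computation and communication costs for distributed linearly separable computation," *IEEE Trans. Commun.*, 2021.

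[7] W. Huang, K. Wan, H. Sun, M. Ji, R. C. Qiu, and G. Caire, "Fundamental limits of distributed linearly separable computation under cyclic assignment," arXiv:2305.05143, 2023.

[8] Z. Zhang, K. Wan, M. Cheng, S. Shao, and G. Caire, "Distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2601.10177, 2026.

[9] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of distributed computing for linearly separable functions," arXiv:2509.23447, 2025.

[10] S. Dutta, V. Cadambe, and P. Grover, "'Short-Dot': Computing large linear transforms distributedly using coded short dot products," *IEEE Trans. Inf. Theory*, 2019.

[11] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[12] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, 2021.

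[13] A. Potechin, "A note on amortized branching program complexity," in *Proc. CCC*, 2017.

[14] B. Applebaum, B. Arkis, P. Raykov, and P. N. Vasudevan, "Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations," in *Proc. CRYPTO*, 2017.

[15] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate," in *Proc. TCC*, 2018.

[16] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, 2017.

[17] C. Shangguan, Y. Zhang, and G. Ge, "Centralized coded caching schemes: A hypergraph theoretical approach," *IEEE Trans. Inf. Theory*, 2018.

[18] M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, 2001.

## Appendix A: Proof of Theorem 2

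The number of $u$-sets of workers containing $\Gamma_k$ is $\binom{N-|\Gamma_k|}{N-u}$. This is a convex nondecreasing function of the integer $N-|\Gamma_k|$, whose average over $k$ is at least $N-d$. On average, a $u$-set therefore contains $\Gamma_k$ for at least
$$K\binom{N-d}{N-u}\Big/\binom Nu=\frac KC\binom ud$$
values of $k$.

Choose a $u$-set $\mathcal W$ that attains at least the average. Choose $j=\min\{K_c,\lceil\frac KC\binom ud\rceil\}$ fragments stored only within $\mathcal W$. Let the demand ask for these $j$ messages, set all other messages to zero, and let $S$ workers of $\mathcal W$ straggle.

Only $u-S$ of the received responses can vary, and they must determine $jL$ symbols. Thus $(u-S)R\ge j$. $\blacksquare$

## Appendix B: Finding Balanced Data Assignments

We use a weighted form of a standard switching argument.

**Lemma 4.** *Let $\mathcal B$ be a set of workers. Consider items that each have a prescribed size and a positive weight at most $W$. Suppose at most $\binom{|\mathcal B|}{h}$ items have size $h$, for each $h$. Then the items can be given distinct subsets of $\mathcal B$, of their prescribed sizes, so that the total weights at any two workers differ by at most $W$.*

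*Proof.* Choose distinct subsets that minimize the sum of the squared worker totals. Suppose the total at $i$ exceeds the total at $j$ by $\delta>W$.

Pair each set $I$ containing $i$ but not $j$ with $I'=(I\setminus\{i\})\cup\{j\}$. Give unused sets weight zero. The weight differences of these pairs sum to $\delta$, so some pair has a difference $\delta'\in(0,W]$. Exchanging the items on $I$ and $I'$ lowers the sum of squares by $2\delta'(\delta-\delta')>0$, a contradiction. $\blacksquare$

### 1) Assignment for Theorem 4

Let $\beta=d/N$, $\bar\beta=\min\{\beta,1-\beta\}$, and $j=\lceil\log K/\log(1/\bar\beta)\rceil$. Increasing an integer $\ell$ by one moves $\beta\ell$ modulo one by $\bar\beta\le1/2$, always in the same direction. So some integer $\ell\in[j/\bar\beta,(j+2)/\bar\beta]$ has $\beta\ell-\lfloor\beta\ell\rfloor\le1/2$.

Since $K\ge N\ge1/\bar\beta$, we have $j+2\le4\log K/\log(1/\bar\beta)$. We also have
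$$\log C\le\bar\beta N\log(e/\bar\beta)\le2.5\,\bar\beta N\log(1/\bar\beta).$$
Together these give $N/\ell\ge T/10$.

Form $t=\lfloor N/\ell\rfloor$ blocks of size $\ell$, and add the leftover workers to the last block. Put $h_b=\lfloor\beta|\mathcal B_b|\rfloor\ge1$. Then $J\le t\le d$. For $T\ge40$,
$$J=\sum_b\big(h_b+1-\beta|\mathcal B_b|\big)\ge\frac{t-1}2\ge\frac T{20}-1\ge\frac T{40}.$$

To reach average load $\mu d$, block $b$ needs $K(\beta|\mathcal B_b|-h_b)<K$ incidences beyond $h_b$ per fragment. List these extra incidences block by block, and deal them cyclically to the $K$ fragments. Each fragment receives $d-\sum_bh_b$ of them, at most one from each block. This fixes the sizes $|I_{k,b}|$ and gives (A1).

Every size $h$ used in block $b$ is the floor or ceiling of $\beta|\mathcal B_b|$. With $j'=\lfloor\bar\beta|\mathcal B_b|\rfloor\ge j$, it satisfies
$$\binom{|\mathcal B_b|}{h}\ge\binom{|\mathcal B_b|}{j'}\ge\bar\beta^{-j}\ge K.$$
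Apply Lemma 4 in each block, with the fragments as items of weight one. The resulting sets are distinct, which gives (A2), and every load equals $\mu d$.

### 2) Assignment for Theorem 5

All asymptotics here are as $w\to\infty$ with $\epsilon$ fixed. Split the workers into $t$ blocks whose sizes differ by at most one, and put $h_b=\lfloor d'|\mathcal B_b|/N\rfloor-1$.

*Sizes.* To reach average load $\mu d'$, block $b$ needs $\mu d'|\mathcal B_b|-Kh_b\ge K$ extra incidences. List them block by block. Give each fragment a consecutive run of $d'-\sum_bh_b<2t$ of them. Since $2t\le K$, each run meets at most two blocks. This fixes the sizes $|I_{k,b}|$ and gives (B1).

*Available subsets.* Let $Q$ be the minimum of $\binom{|\mathcal B_b|}{h}$ over all $b$ and all $h\in[h_b:h_b+2t]$. Since $t=O(\log w)$, each such $h$ satisfies
$$h\ge(1-o(1))\frac dt,\qquad|\mathcal B_b|-h\ge(1-o(1))\frac{N-d}t.$$
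The function $\varphi(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b$ is increasing in both arguments and homogeneous of degree one. By Stirling's formula, $\log\binom{a+b}a=(1-o(1))\varphi(a,b)$ as $\min\{a,b\}\to\infty$. Therefore
$$\log Q\ge(1-o(1))\frac{\log C}{t}.$$
Moreover, $N\ge2w$ gives
$$\log C\ge w\log(N/w)\ge\frac{w\log N}{\log(2w)}.\tag{12}$$
Choose a prime $q\in[Q/2,Q]$. For large $w$, these bounds give $q\ge N$ and $q^{t-v+1}\ge C^{1-\epsilon}\ge K$.

*Labels.* Label the fragments by distinct words of a $[t,t-v+1,v]$ RS code over $\mathbb F_q$. Use complete cosets of the constant words and at most one partial coset. In each position, every symbol then occurs at most $\lceil K/q\rceil\le\mu$ times.

*Balancing.* In block $b$, merge into one item the fragments that have the same $b$-th label symbol and the same size $|I_{k,b}|$. Weight each item by its number of fragments. The weights are at most $\mu$, and there are at most $q\le Q$ items of each size.

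Lemma 4 gives distinct subsets to distinct items. Fragments whose labels differ in position $b$ thus receive different sets $I_{k,b}$, which gives (B2). Every load is at most $\mu d'+\mu=\mu d$.

## Appendix C: Converse for Short Messages

We prove Theorem 6 by counting, in the spirit of the scalar, straggler-free converse of [9].

Pad the responses to a common length $c<K_cL/(d-S)$. For each demand $\mathbf A$, the tuples consisting of all $N$ responses and the demanded output form a subspace $\mathcal W\subseteq\mathbb F^D$, where
$$D=Nc+K_cL\le(N+1)K_cL.$$
There are at most $|\mathbb F|^{D^2}$ such subspaces.

Since $\sum_k|\Gamma_k|\le Kd$, at least $K/(d+1)$ fragments have $|\Gamma_k|\le d$. For such a fragment $k$, let $\mathcal W_k$ be the space of outputs of those tuples in $\mathcal W$ whose responses vanish outside $\Gamma_k$. Placing $\min\{S,|\Gamma_k|\}$ stragglers in $\Gamma_k$ shows that
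$$\dim\mathcal W_k\le(d-S)c<K_cL.$$
Hence the vectors $\mathbf a$ with $\mathbf a\otimes\mathbb F^L\subseteq\mathcal W_k$ form a proper subspace of $\mathbb F^{K_c}$, which is determined by $\mathcal W$. Setting all messages other than $P_k$ to zero shows that column $k$ of $\mathbf A$ lies in this subspace.

A given $\mathcal W$ therefore arises from at most a fraction $|\mathbb F|^{-K/(d+1)}$ of all demands. Every demand is served, so $K/(d+1)\le D^2$. This gives $K\le(N+1)^3K_c^2L^2$. $\blacksquare$
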